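\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ee}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\conv}{\operatorname{conv}}

\title{Free energy from persistence diagrams via a contact theorem for Gibbs states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Persistence diagrams of particle configurations are used to locate phase transitions of materials, but little is known about which thermodynamic quantities they contain.
This paper shows that they contain the free energy.
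We consider particles in $\R^d$, $d\ge2$, with a hard core and a piecewise smooth many-body interaction of finite range.
In every stationary equilibrium state, the diagrams of degrees $0$ and $d-1$ determine the density, the pressure and the chemical potential by explicit formulas that do not involve the interaction.
The formulas give consistent estimators from a single large configuration.
No assumption is made on the temperature, the density, the decay of correlations or the uniqueness of the phase.
The main tool is a contact theorem for large cavities which holds in every Gibbs state.
As an application, the temperature--enthalpy graph is recovered from the kernel embeddings of the diagrams.
\end{abstract}

\section{Introduction}

Material science has become one of the main fields of application of topological data analysis.
A configuration of atoms or grains is summarized by its persistence diagram, and changes of the diagram are interpreted as changes of the phase.
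Kusano, Fukumizu and Hiraoka \cite{KFH17} turned this idea into a statistical method.
They embed diagrams into a Hilbert space by the {\em persistence weighted Gaussian kernel} (PWGK) and apply change point detection to packings of beads and to ${\rm SiO}_2$.
For ${\rm SiO}_2$, the outcome is compared with the conventional analysis of the temperature--enthalpy graph.

Their embedding is injective on diagrams, so information can be lost only in the passage from a configuration to its diagram.
This step discards the positions of all particles, and it is not clear that anything thermodynamic survives except the number of particles.
This paper asks whether the free energy, whose singularities define phase transitions, can be read from the diagram when the forces between the particles are unknown.

\subsection{Topological descriptors of a cavity}

We first explain the idea.
Throughout the paper, energies are measured in units of the temperature, $p$ is the pressure in these units, and $z$ is the activity, so that $\log z$ is the chemical potential.
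Let $V(R)$ be the probability that a given ball $B_R$ of radius $R$ contains no particle.
To leading order $V(R)$ is $e^{-p|B_R|}$, but it also has corrections of surface order which depend on the interaction and on the phase.

A cavity of radius $R$ appears twice in persistent homology.
If it is empty, it gives a generator of degree $d-1$ which dies at about $R$.
If a single particle sits at its center, it gives a generator of degree $0$ which dies at about $R/2$.
The central particle interacts with nothing, so its statistical weight is $z$.
The unknown factor $V(R)$ is common to the two events and cancels in their ratio.

The difficulty is that a diagram records the number of empty cavities and not their probability $V(R)$.
Each cavity is pinned by $d+1$ particles on its wall, and we need their joint density in a state which may be a dense liquid or a crystal.
We prove that this density is asymptotically that of an ideal gas at the same pressure.

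\subsection{Contribution}

Let $\bar\nu_q(t)$ be the number per unit volume of generators of degree $q$ which die after $t$.
We prove
\begin{equation}\label{eq:main}
p=-\lim_{R\to\infty}\frac{\log\bar\nu_{d-1}(R)}{|B_R|},\qquad
z=c_d\,p^d\lim_{R\to\infty}R^{d(d-1)}\frac{\bar\nu_0(R/2)}{\bar\nu_{d-1}(R)},
\end{equation}
where $c_d$ depends only on the dimension.
The density is $\rho=\bar\nu_0(0)$, and the free energy per unit volume is $\rho\log z-p$.
The results are as follows:
(i) The formulas \eqref{eq:main} hold in every stationary Gibbs state of every interaction in the class of Section \ref{subsec:gibbs}, which contains hard spheres, square wells, and anisotropic and many-body forces with a hard core (Theorem \ref{thm:limit}).
(ii) Their empirical versions, computed from one configuration, are consistent uniformly over all Gibbs states of a given model (Theorem \ref{thm:sample}).
(iii) In every Gibbs state, the density of particles on the wall of a large cavity converges to $p$ in probability on each macroscopic part of the wall (Theorem \ref{thm:contact}).
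(iv) The PWGK embeddings determine the free energy and, along an isobar, the temperature--enthalpy graph (Section \ref{sec:applications}).

\subsection{Related works}

The limiting diagram of a stationary point process was constructed in \cite{HST18}.
Sharp results on extreme generators, such as \cite{BS26}, concern Poisson processes, for which the constants of critical simplices and of uncovered regions are computed in \cite{ENR17,Jan86}.
On phase transitions, \cite{GPR26} derives detection from hypotheses on the diagrams, and \cite{Lof26} argues numerically that the signal observed in spin models is largely an effect of the density.
We are not aware of an earlier theorem which expresses the chemical potential or the free energy of an interacting system by its diagrams.
Henderson's theorem (see \cite{FHJ19}) recovers a pair potential from the pair correlation function; it assumes that there are no many-body forces.

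Measuring thermodynamic quantities through empty space is an old idea \cite{Wid63,Spe80}, and it has been carried out for colloidal hard spheres \cite{DAK06}.
The activity of a Gibbs process is estimated in \cite{CM13} by the number of isolated points divided by a vacant volume.
These methods use volumes computed from the coordinates, which a diagram does not record.
The relation between the density at a wall and the pressure goes back to \cite{RFL59,Leb60}, and a rigorous mechanical definition of the pressure is given in \cite{Pre75}.
What we need, and have not found in the literature, is a law of large numbers on the wall which holds in an arbitrary phase.

Several techniques are borrowed.
Comparing two opposite deformations is the method of Fr\"ohlich and Pfister \cite{FP81}, which Richthammer \cite{Ric07} extended to hard cores; our treatment of the hard core is different from his.
The dominance of isolated points among finite clusters is due to Penrose \cite{Pen91} for Poisson processes.
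Conditional centering as a substitute for mixing is taken from \cite{JK94}.

Section \ref{sec:background} recalls persistence diagrams and Gibbs states.
Section \ref{sec:main} states and proves the main results, and Section \ref{sec:applications} gives applications.
Technical proofs are collected in the appendices.

\section{Backgrounds}\label{sec:background}

We fix $d\ge2$.
We write $B(x,R)$ for the open ball, $B_R=B(0,R)$, $\Lambda_L=[-L/2,L/2)^d$, $|A|$ for the volume, and $d\theta$ for the area measure of the unit sphere $\Sp=\Sp^{d-1}$.

\subsection{Persistence diagram}\label{subsec:pd}

For a finite set $X\subset\R^d$, let $D_q(X)$ be the $q$-th persistence diagram of the unions $X_t$ of closed $t$-balls centered in $X$, with coefficients in any field.
The generator of infinite lifetime is removed.
A generator is a point $(b,t)$ of $\R^2_{\rm ad}=\{0\le b<t<\infty\}$, where $b$ is its birth and $t$ its death.
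We use two facts.

First, join the points of $X$ at distance at most $R$ and call the connected components {\em $R$-clusters}.
For $X\ne\emptyset$, the number of generators of $D_0(X)$ with $t>R/2$ is the number of $R$-clusters minus one.

Second, let $X$ be in general position, as our random sets are almost surely.
A set of $d+1$ points of $X$ is a {\em critical simplex} if its circumcenter lies in the interior of its convex hull and its open circumball contains no point of $X$.
By the Morse theory of the ball model \cite{BE17}, and since $H_d(X_t)=0$, the generators of $D_{d-1}(X)$ correspond bijectively to the critical simplices, and the death is the circumradius $t$.
Let $t'<t$ be the largest of the smallest enclosing radii of the facets of the simplex.
Then the generator is born no later than $t'$.
Indeed, the boundary of the simplex lies in $X_{t'}$, surrounds a point which is uncovered before time $t$, and is filled at time $t$.

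\subsection{Gibbs states}\label{subsec:gibbs}

A set $\eta\subset\R^d$ is {\em admissible} if all its distances are at least $1$.
Fix radii $1=r_1<\dots<r_m=:r_*$.
An {\em interaction} is a translation invariant real function $U$ on finite admissible sets with at least two points such that
\begin{itemize}
\item[(U1)] $U(S)=0$ if $\diam S\ge r_*$;
\item[(U2)] once an interval $[r_j,r_{j+1})$ is prescribed for each distance $|x_i-x_k|$, the value $U(\{x_1,\dots,x_n\})$ agrees with a $C^1$ function of $(x_2-x_1,\dots,x_n-x_1)\in\R^{d(n-1)}$.
\end{itemize}
The case $m=1$ is the hard sphere system.
We do not assume that $U$ is rotation invariant or has a sign.

For an activity $z>0$ and an admissible $\eta$, the {\em conditional intensity} is
\[
\lambda(x,\eta)=z\exp\Bigl(-\sum_{\emptyset\ne S\subset\eta}U(S\cup\{x\})\Bigr)\quad\text{if }\dist(x,\eta)\ge1,
\]
and $\lambda(x,\eta)=0$ otherwise.
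By the hard core, it is bounded by a constant $\lambda_*$.
It depends only on $\eta\cap B(x,r_*)$, and equals $z$ if this set is empty.
For $\omega=\{x_1,\dots,x_n\}$, put $\lambda(\omega,\eta)=\prod_i\lambda(x_i,\eta\cup\{x_1,\dots,x_{i-1}\})$, which is $0$ if $\omega\cup\eta$ is not admissible.
We write $\int_{\omega\subset A}F\,d\omega=\sum_{n\ge0}\frac1{n!}\int_{A^n}F\,dx$, and for a bounded Borel set $A$ we define
\[
Z_A(\eta)=\int_{\omega\subset A}\lambda(\omega,\eta\setminus A)\,d\omega,\qquad 1\le Z_A(\eta)\le e^{\lambda_*|A|}.
\]

A law $P$ on admissible sets is {\em Gibbs in $A$} if the conditional law of $\eta\cap A$ given $\eta\setminus A$ is $Z_A(\eta)^{-1}\lambda(\omega,\eta\setminus A)\,d\omega$.
It is then Gibbs in every Borel subset of $A$.
It is a {\em Gibbs state} if it is Gibbs in every bounded Borel set.
Stationary Gibbs states exist for all $(U,z)$, and there may be several of them.
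If $P$ is Gibbs in $A$, the Georgii--Nguyen--Zessin formula \cite{NZ79}
\begin{equation}\label{eq:gnz}
\E\sum_{\omega\subset\eta\cap A}F(\omega,\eta\setminus\omega)=\int_{\omega\subset A}\E\bigl[\lambda(\omega,\eta)F(\omega,\eta)\bigr]\,d\omega
\end{equation}
holds for $F\ge0$.
We write $V(K)=P(\eta\cap K=\emptyset)$ and $V(R)=V(B_R)$.
For $K$ disjoint from $A$, the definition gives
\begin{equation}\label{eq:void}
V(K\cup A)=\E\bigl[\one_{\{\eta\cap K=\emptyset\}}Z_A(\eta)^{-1}\bigr],\qquad
V(K)=\E\bigl[\one_{\{\eta\cap(K\cup A)=\emptyset\}}Z_A(\eta)\bigr].
\end{equation}

Below, $c$ and $C$ are positive constants which may depend on $d$, $U$ and $z$, but never on $P$.
The following lemma is standard (cf.\ \cite{Rue69}); a proof is included in Appendix \ref{app:lemmata}.

\begin{lem}\label{lem:bulk}
The pressure $p=\lim_{L\to\infty} L^{-d}\log Z_{\Lambda_L}(\emptyset)$ exists and is positive.
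For every bounded Borel set $A$, admissible $\eta$ and $\ell\ge1$,
\[
\bigl|\log Z_A(\eta)-p|A|\bigr|\le C\Bigl(\frac{|A|}{\ell}+\bigl|\{x\in A:\dist(x,A^c)\le\ell\sqrt d\}\bigr|\Bigr).
\]
\end{lem}

In particular, $\log V(R)=-(p+o(1))|B_R|$, uniformly over the laws which are Gibbs in $B_R$.

\subsection{Limiting diagrams}

We regard $D_{q,L}:=D_q(\eta\cap\Lambda_L)$ as a counting measure on $\R^2_{\rm ad}$.

\begin{prop}[{\cite[Theorem 1.5]{HST18}}]\label{prop:hst}
For a stationary point process whose counts in bounded sets have all moments, $L^{-d}\E D_{q,L}$ converges vaguely to a Radon measure $\nu_q$.
If the process is ergodic, then $L^{-d}D_{q,L}\to\nu_q$ vaguely, almost surely.
\end{prop}

We put $\bar\nu_q(s)=\nu_q(\{(b,t):t>s\})$.

\section{Thermodynamics from persistence diagrams}\label{sec:main}

\subsection{Main results}

For $\boldsymbol\theta=(\theta_0,\dots,\theta_d)\in\Sp^{d+1}_\times:=\Sp\times\dots\times\Sp$, let
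\[
G(\boldsymbol\theta)=|\conv\boldsymbol\theta|\,\one_{\{0\in\conv\boldsymbol\theta\}},\qquad
c_d=\frac{1}{(d+1)\int_\Sp d\theta}\int_{\Sp^{d+1}_\times}G(\boldsymbol\theta)\,d\boldsymbol\theta .
\]
This integral also occurs for Poisson processes, and the values in \cite{ENR17} give $c_2=\pi$ and $c_3=\pi^4/6$.

\begin{thm}\label{thm:limit}
Let $P$ be any stationary Gibbs state of any interaction $U$ and activity $z$.
Then $\bar\nu_0(0)$ is the density of $P$ and, as $R\to\infty$,
\[
\bar\nu_0(R/2)\sim z\,V(R),\qquad \bar\nu_{d-1}(R)\sim c_d\,p^dR^{d(d-1)}V(R).
\]
Consequently, \eqref{eq:main} holds.
In particular, if two stationary Gibbs states, of possibly different interactions, have the same $\nu_0$ and $\nu_{d-1}$, then they have the same density, pressure and activity.
\end{thm}

The second theorem needs only one finite configuration.
Let $M_0$ be the number of generators of $D_{0,L}$ which die after $R/2$, and let $M_{d-1}$ be the number of generators of $D_{d-1,L}$ which die after $R$.
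Define
\[
\hat p=-\frac{\log(M_{d-1}/L^d)}{|B_R|},\qquad \hat z=c_d\,\hat p^{\,d}R^{d(d-1)}\frac{M_0}{M_{d-1}},
\]
with $\hat p=\hat z=0$ if $M_{d-1}=0$.

\begin{thm}\label{thm:sample}
Let $R=R_L\to\infty$ with $R^d=o(\log L)$.
For every $(U,z)$ and $\ee>0$,
\[
\lim_{L\to\infty}\ \sup_P\ P\bigl(|\hat p-p|+|\hat z-z|>\ee\bigr)=0,
\]
where $P$ ranges over all Gibbs states of $(U,z)$, stationary or not.
\end{thm}

Let $\cG(R)$ be the set of laws which are Gibbs in $B_{4R}$.
In Sections \ref{subsec:wall}--\ref{subsec:long}, all limits are taken as $R\to\infty$ and are uniform over $P\in\cG(R)$.

\subsection{The cost of moving a wall}\label{subsec:wall}

Fix a smooth function $h\ge0$ on $\Sp$ and write $\langle h\rangle=\int_\Sp h\,d\theta$.
For fixed $s\in\R$ and large $R$, consider the deformed ball
\[
K_s=\{\varrho\theta:\theta\in\Sp,\ 0\le\varrho<R+sh(\theta)\}.
\]
Lemma \ref{lem:bulk} determines $\log V(K_s)$ only up to errors at least of order $R^{d-1}$, which is the size of the effect that we want to compute.
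The missing information is an approximate convexity in $s$.

\begin{prop}\label{prop:convex}
For fixed $s\in\R$ and $\delta>0$,
\[
V(K_{s+\delta})\,V(K_{s-\delta})\ge V(K_s)^2\,e^{-o(R^{d-1})}.
\]
\end{prop}

The proof, given in Appendix \ref{app:convex}, spreads the displacement of the wall over a distance of order $R$.
The first order effects of the two opposite displacements cancel, including those which come from the hard core.

\begin{prop}\label{prop:work}
For every fixed $s\in\R$,
\[
f_R(s):=\frac1{R^{d-1}}\log\frac{V(K_s)}{V(K_0)}\longrightarrow-ps\langle h\rangle .
\]
\end{prop}

\begin{proof}
The layer between $K_0$ and $K_s$ has volume $(|s|\langle h\rangle+o(1))R^{d-1}$.
For fixed $\ell$ and large $R$, its part within distance $\ell\sqrt d$ of its boundary has volume at most $C\ell R^{d-1}$, where $C$ does not depend on $s$ or $\ell$.
By \eqref{eq:void} and Lemma \ref{lem:bulk} with $\ell=1+\sqrt{|s|}$,
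\begin{equation}\label{eq:rough}
\limsup_{R\to\infty}\,\bigl|f_R(s)+ps\langle h\rangle\bigr|\le C\bigl(1+\sqrt{|s|}\bigr),
\end{equation}
with $C$ depending on $h$ but not on $s$.

Fix $\delta>0$, and take any sequence of radii $R\to\infty$ and of laws in $\cG(R)$.
By \eqref{eq:rough}, along a subsequence the limits $g(k)=\lim f_R(k\delta)+pk\delta\langle h\rangle$ exist for all $k\in\mathbb Z$.
The sequence $g$ is convex by Proposition \ref{prop:convex}, and $g(k)=o(|k|)$ as $k\to\pm\infty$ by \eqref{eq:rough}.
Such a sequence is constant, and $g(0)=0$.
The cases $k=\pm1$ give the assertion.
\end{proof}

\subsection{Contact theorem}

By \eqref{eq:gnz}, the function $\theta\mapsto\lambda(R\theta,\eta)$ describes the density of particles on the wall of an empty ball $B_R$.
It need not be close to a constant at any single point, but its weak limit is deterministic.

\begin{thm}\label{thm:contact}
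Let $P_R=P(\,\cdot\mid\eta\cap B_R=\emptyset)$, with expectation $\E_R$.
For every $h\in L^1(\Sp)$,
\[
\E_R\Bigl|\int_\Sp h(\theta)\lambda(R\theta,\eta)\,d\theta-p\langle h\rangle\Bigr|\longrightarrow0 .
\]
\end{thm}

\begin{proof}
Since $\lambda$ is bounded, we may assume that $h$ is smooth and nonnegative.
Denote the integral by $Y$.
Fix a small $\delta>0$, and put $A_-=K_0\setminus K_{-\delta}$ and $A_+=K_\delta\setminus K_0$.
In this proof, the constants do not depend on $\delta$.
By Lemma \ref{lem:radial}, every admissible $\eta$ satisfies
\begin{equation}\label{eq:layer}
\int_{A_\pm}\lambda(y,\eta)\,dy=\delta R^{d-1}\bigl(Y+O(\sqrt\delta)+o(1)\bigr).
\end{equation}
The sets $A_\pm$ meet each ball of radius $r_*$ in volume $O(\delta)$.
Hence Lemma \ref{lem:thin} gives
\begin{equation}\label{eq:layer2}
\log Z_{A_\pm}(\eta)=\int_{A_\pm}\lambda(y,\eta\setminus A_\pm)\,dy+O(\delta^2R^{d-1}).
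\end{equation}

Under $P_R$, the layer $A_-$ is empty, and $\E_RZ_{A_-}=V(K_{-\delta})/V(K_0)$ by \eqref{eq:void}.
From \eqref{eq:layer}, \eqref{eq:layer2} and Proposition \ref{prop:work}, we obtain
\[
\E_R\exp(\delta R^{d-1}Y)\le\exp\bigl(\delta R^{d-1}(p\langle h\rangle+C\sqrt\delta+o(1))\bigr).
\]
By Markov's inequality, and since $\delta$ is arbitrary, $P_R(Y>p\langle h\rangle+\ee)\to0$ for every $\ee>0$.

For the outer layer, \eqref{eq:void}, Jensen's inequality and Proposition \ref{prop:work} give
\[
\E_R\log Z_{A_+}\ge-\log\frac{V(K_\delta)}{V(K_0)}=\delta R^{d-1}\bigl(p\langle h\rangle+o(1)\bigr).
\]
The law $P_R$ is Gibbs in $A_+$.
By \eqref{eq:gnz}, the probability that $A_+\cap B(y,r_*)$ contains a particle is therefore $O(\delta)$.
Thus, in expectation, we may replace $\eta\setminus A_+$ by $\eta$ in \eqref{eq:layer2} at a further cost $O(\delta^2R^{d-1})$.
By \eqref{eq:layer}, $\E_RY\ge p\langle h\rangle-C\sqrt\delta-o(1)$, and hence $\liminf\E_RY\ge p\langle h\rangle$.
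Since $Y$ is bounded, the two estimates imply the assertion.
\end{proof}

By \eqref{eq:gnz}, the distance from the origin to $\eta$ has the density $r^{d-1}\int_\Sp\E[\lambda(r\theta,\eta)\one_{\{\eta\cap B_r=\emptyset\}}]\,d\theta$.
We use this version of $-V'(r)$.
The case $h=1$ of Theorem \ref{thm:contact} reads
\begin{equation}\label{eq:hazard}
-V'(R)=(p+o(1))\,\langle1\rangle R^{d-1}V(R).
\end{equation}
This is the condition at infinite radius of the scaled particle theory \cite{RFL59}, here obtained in every Gibbs state.

\subsection{Counting long generators}\label{subsec:long}

In this subsection, $Q$ is the unit cube centered at the origin and $P$ is Gibbs in $B_{10R}$.
The results above then apply around every $x\in Q$ and to every radius in $[R,2R]$.
Put $v=\int_QV(B(x,R))\,dx$.

\begin{prop}\label{prop:top}
The expected number of critical simplices of $\eta$ with circumcenter in $Q$ and circumradius in $(R,2R]$ is $(c_dp^d+o(1))R^{d(d-1)}v$.
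\end{prop}

\begin{proof}
Write the vertices as $x_i=x+r\theta_i$.
The Blaschke--Petkantschin formula \cite[Theorem 7.3.1]{SW08} states that
$dx_0\cdots dx_d=d!\,r^{d^2-1}|\conv\boldsymbol\theta|\,dx\,dr\,d\boldsymbol\theta$.
By \eqref{eq:gnz}, the expected number is $\int_Q\int_R^{2R}m(x,r)\,dr\,dx$, where
\begin{equation}\label{eq:m}
m(x,r)=\frac{r^{d^2-1}}{d+1}\int G(\boldsymbol\theta)\,\E\bigl[\lambda(x+r\boldsymbol\theta,\eta)\one_{\{\eta\cap B(x,r)=\emptyset\}}\bigr]\,d\boldsymbol\theta .
\end{equation}
Fix $x$, and translate it to the origin.
We have $\lambda(r\boldsymbol\theta,\eta)=\prod_i\lambda(r\theta_i,\eta)$ unless two vertices are within distance $r_*$, which happens on a set of $\boldsymbol\theta$ of measure $o(1)$.
Approximate $G$ in $L^1$ by finite sums of products $\prod_ih_i(\theta_i)$ of bounded functions.
Since $\lambda$ is bounded, Theorem \ref{thm:contact} applied to each factor gives
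\[
m(x,r)=\Bigl(\frac{p^{d+1}}{d+1}\int G+o(1)\Bigr)r^{d^2-1}V(r)=(c_dp^d+o(1))\,r^{d(d-1)}\bigl(-V'(r)\bigr),
\]
where the second equality is \eqref{eq:hazard}.
Also by \eqref{eq:hazard}, $V(r)\le V(R)e^{-c(r^d-R^d)}$ on $[R,2R]$.
Hence $\int_R^{2R}r^{d(d-1)}(-V'(r))\,dr\sim R^{d(d-1)}V(R)$, and it remains to integrate over $x$.
\end{proof}

We turn to degree $0$.
For $\ee_0\in(0,1)$, call an ordered pair $(x,y)$ of distinct particles {\em lonely} if $D:=|x-y|\le\ee_0R$ and $\eta$ has no point in $(B(x,R)\cup B(y,R))\setminus\overline B(x,D)$.
An $R$-cluster with at least two points and diameter at most $\ee_0R$ contains a lonely pair, namely any pair realizing its diameter.

\begin{prop}\label{prop:zero}
For $R>r_*$, the expected number of $R$-clusters which consist of one point of $Q$ is $zv$.
For a sufficiently small constant $\ee_0$, the expected number of lonely pairs $(x,y)$ with $x\in Q$ is $o(v)$.
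\end{prop}

\begin{proof}
The first assertion follows from \eqref{eq:gnz}, because $\lambda(x,\eta)=z$ when $B(x,R)$ is empty.
For the second, we claim that, for large $R$ and $1\le D\le R$,
\begin{equation}\label{eq:lune}
V\bigl(B(x,R)\cup B(y,R)\bigr)\le e^{-cDR^{d-1}}V(B(x,R)).
\end{equation}
The set $A=B(y,R)\setminus B(x,R)$ has volume at least $cDR^{d-1}$, and its boundary layer in Lemma \ref{lem:bulk} has volume at most $C\ell R^{d-1}$.
Taking $\ell$ to be a large constant, we obtain \eqref{eq:lune} from \eqref{eq:void} whenever $D$ exceeds a constant $D_0$.

Let $1\le D\le D_0$ and $e=(y-x)/D$.
For large $R$, the set $A$ contains $x+(R+a)\theta$ whenever $0\le a\le1/4$ and $\theta\cdot e\ge1/2$.
Choose finitely many nonzero smooth functions $0\le h\le1$ such that every cap $\{\theta\cdot e\ge1/2\}$ contains the support of one of them.
Then $B(x,R)\cup B(y,R)$ contains the corresponding set $x+K_{1/4}$, and \eqref{eq:lune} follows from Proposition \ref{prop:work}.

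By \eqref{eq:void}, requiring $\overline B(x,D)$ to be empty as well decreases a void probability by a factor of at most $e^{\lambda_*|B_D|}$.
By \eqref{eq:gnz} and \eqref{eq:lune}, the expected number of lonely pairs is thus at most
\[
\lambda_*^2\,v\int_{1\le|u|\le\ee_0R}\exp\bigl(\lambda_*|B_1||u|^d-c|u|R^{d-1}\bigr)\,du .
\]
This is $o(v)$ if $\lambda_*|B_1|\ee_0^{d-1}\le c/2$.
\end{proof}

We fix this $\ee_0$.
The remaining clusters are negligible on the scale of the volume, as we prove in Appendix \ref{app:clusters}.

\begin{lem}\label{lem:large}
There is $c>0$ such that, for large $R$ and every Gibbs state, the probability that a given unit cube meets a finite $R$-cluster of diameter greater than $\ee_0R$ is at most $e^{-(p+c)|B_R|}$.
\end{lem}

\subsection{Proofs of the main results}

Let $P$ be a Gibbs state and let $R$ be large.
In the following sums, $Q$ runs over the unit lattice cubes at distance at least $12R$ from $\Lambda_L^c$.
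Let $\cF_Q$ be generated by the particles outside the ball of radius $10R$ concentric with $Q$, and put
\[
v_Q=\int_QP(\eta\cap B(x,R)=\emptyset\mid\cF_Q)\,dx .
\]
By Lemma \ref{lem:bulk}, $v_Q=e^{-(p+o(1))|B_R|}$ with a deterministic $o(1)$.
Let $X_Q$, $X'_Q$ and $X''_Q$ be the numbers of one-point clusters, lonely pairs and critical simplices counted in Propositions \ref{prop:zero} and \ref{prop:top} for the cube $Q$.
These propositions apply to the conditional laws, so that
\begin{equation}\label{eq:cond}
\begin{gathered}
\E[X_Q|\cF_Q]=zv_Q,\qquad\E[X'_Q|\cF_Q]=o(v_Q),\\
\E[X''_Q|\cF_Q]=(c_dp^d+o(1))R^{d(d-1)}v_Q ,
\end{gathered}
\end{equation}
again with deterministic error bounds.

\begin{lem}\label{lem:decomp}
There are random variables $N,N'\ge0$ such that
\[
\Bigl|M_0-\sum_QX_Q\Bigr|\le\sum_QX'_Q+N,\qquad M_{d-1}=\sum_QX''_Q+N',
\]
and $\E[N+N']\le CR^CL^{d-1}+CL^de^{-(p+c)|B_R|}$.
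\end{lem}

\begin{proof}
By the hard core, at most $CRL^{d-1}$ clusters of $\eta\cap\Lambda_L$ have a point outside the cubes $Q$.
The others are finite clusters of $\eta$.
A unit cube meets at most one cluster, so Lemma \ref{lem:large} gives the first estimate.

The number $M_{d-1}$ counts the critical simplices of $\eta\cap\Lambda_L$ with radius $r>R$.
Those with $r\le2R$ and center in one of the cubes $Q$ are counted by $\sum X''_Q$.
By the hard core, there are at most $CR^CL^{d-1}$ others with $r\le2R$.
For $r>2R$, the computation of \eqref{eq:m} bounds their intensity at $(x,r)$ by $Cr^{d^2-1}V(B(x,r)\cap\Lambda_L)$, where $x\in\Lambda_L$ and $r\le\sqrt dL$.
If $B(x,r)\subset\Lambda_L$, this void probability is at most $e^{-p|B_r|/2}$, and such pairs $(x,r)$ contribute at most $CL^de^{-(p+c)|B_R|}$.
Otherwise $x$ lies in a set of volume $CrL^{d-1}$, and $B(x,r)\cap\Lambda_L$ still contains a cube of side $r/\sqrt d$.
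The void probability is then at most $e^{-cr^d}$, and the contribution is $O(L^{d-1})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sample}]
The variable $X_Q-\E[X_Q|\cF_Q]$ is bounded by $CR^C$ and has conditional mean zero.
Since the range is finite, it is determined by the particles within distance $11R$ of the center of $Q$.
Two such variables are therefore uncorrelated when the centers are more than $21R$ apart, and their sum has variance at most $CR^CL^d$.
The same holds for $X'_Q$ and $X''_Q$.

The sum $S=\sum_Qv_Q$ satisfies the deterministic bounds $S=L^de^{-(p+o(1))|B_R|}=L^{d-o(1)}$.
Hence these fluctuations, as well as $N$ and $N'$, are $o(S)$ in probability.
By \eqref{eq:cond} and Lemma \ref{lem:decomp},
\[
\frac{M_0}{S}\to z,\qquad\frac{M_{d-1}}{R^{d(d-1)}S}\to c_dp^d
\]
in probability, uniformly in $P$.
The second limit gives $\hat p\to p$, and then the quotient gives $\hat z\to z$.
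\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
By stationarity, $\E v_Q=V(R)$, and we have $e^{-(p+c)|B_R|}=o(V(R))$.
Take expectations in Lemma \ref{lem:decomp} and let $L\to\infty$ with $R$ fixed.
By \eqref{eq:cond}, all limit points of $L^{-d}\E M_0$ and $L^{-d}\E M_{d-1}$ are, respectively,
\begin{equation}\label{eq:limits}
(z+o(1))V(R)\quad\text{and}\quad(c_dp^d+o(1))R^{d(d-1)}V(R),
\end{equation}
where $o(1)$ refers to $R\to\infty$.

We check that no mass is lost in Proposition \ref{prop:hst} for $q=0,d-1$.
By \eqref{eq:limits}, none escapes to infinity.
In degree $0$, all generators have $b=0$ and $t\ge1/2$.
In degree $d-1$, the persistence is at least the positive number $t-t'$ of Section \ref{subsec:pd}, which depends only on the shape of the simplex.
By \eqref{eq:gnz}, the expected number per unit volume of generators with $t\le T$ and $t-t'<\ee$ is at most $\lambda_*^{d+1}$ times the Lebesgue measure of the corresponding simplices with one vertex at the origin.
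This measure is finite and tends to $0$ with $\ee$, independently of $L$.
Thus $L^{-d}\E D_{q,L}\to\nu_q$ weakly, as finite measures.

Since $D_0(X)$ has one generator fewer than $X$ has points, $\bar\nu_0(0)$ is the density.
Apply the portmanteau theorem to the open set $\{t>R\}$ and to the closed sets $\{t\ge R'\}$ with $R'\downarrow R$ (in degree $0$, halve these thresholds).
As $V$ is continuous, \eqref{eq:limits} yields the two asymptotic relations.
Together with $\log V(R)\sim-p|B_R|$, they give \eqref{eq:main}.
\end{proof}

\section{Applications}\label{sec:applications}

\subsection{Free energy and the temperature--enthalpy graph}

Let $U=\beta u$, where $\beta>0$ is the inverse temperature, and write $p(\beta,z)$ for the pressure.
A stationary Gibbs state has a density $\rho>0$ and an energy density $e=\lim L^{-d}\E\sum_{S\subset\eta\cap\Lambda_L}u(S)$.
They satisfy the usual tangent inequality
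\begin{equation}\label{eq:tangent}
p(\beta',z')\ge p(\beta,z)+\rho\log(z'/z)-(\beta'-\beta)e .
\end{equation}
Indeed, the ratio of the two partition functions in $\Lambda_L$ is the conditional expectation of the ratio of the two weights, and we apply Jensen's inequality and Lemma \ref{lem:bulk}.

The free energy per unit volume is $f(\beta,\rho)=\sup_{z'}\{\rho\log z'-p(\beta,z')\}$.
The physical pressure is $\Pi=p/\beta$, and the configurational enthalpy per particle is $H=(e+\Pi)/\rho$.

\begin{cor}\label{cor:enthalpy}
For every stationary Gibbs state, $f(\beta,\rho)=\rho\log z-p$, and hence $f$ is an explicit function of $(\nu_0,\nu_{d-1})$.
Let $P_\beta$, for $\beta$ in an open interval, be stationary Gibbs states of $\beta u$ with a common physical pressure.
Let $z(\beta)$ be computed from their diagrams by \eqref{eq:main}.
Then $\log z(\beta)$ is concave, and $H(\beta)$ is a supergradient at every $\beta$.
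In particular, $H=\frac{d}{d\beta}\log z$ wherever the derivative exists, and the jumps of the enthalpy are exactly the kinks of this curve.
\end{cor}

\begin{proof}
The first assertion is \eqref{eq:tangent} with $\beta'=\beta$.
On the isobar, \eqref{eq:tangent} becomes $\log z(\beta')\le\log z(\beta)+(\beta'-\beta)H(\beta)$, which gives the others.
\end{proof}

Thus, in equilibrium, the curve of diagrams determines the graph which \cite{KFH17} uses as its reference for the transition.
By Theorem \ref{thm:sample}, the secants of $\log z(\beta)$ are estimated consistently from one configuration at each temperature.

\subsection{Hard spheres and coexistence}

The granular analysis in \cite{KFH17} uses only the diagram of degree $2$ in $\R^3$.
For equilibrium hard spheres, this diagram alone gives the pressure by \eqref{eq:main}.
More generally, for a fixed interaction, $p$ is strictly increasing in $z$ by \eqref{eq:tangent}, and we obtain a topological criterion for coexistence.

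\begin{cor}
Two stationary Gibbs states of the same interaction have the same activity if and only if their functions $\log\bar\nu_{d-1}$ are asymptotically equivalent.
\end{cor}

\subsection{Kernel change point detection}

Let $k$ be a Gaussian kernel on $\R^2$, with reproducing kernel Hilbert space $\mathcal H_k$.
Let $w$ be a bounded, continuous and positive weight on $\R^2_{\rm ad}$, for example the weight $\arctan(C(t-b)^a)$, $a>0$, of the PWGK.
Put
\[
\Phi_L=\Bigl(L^{-d}\sum_{x\in D_{q,L}}w(x)k(\cdot,x)\Bigr)_{q=0,d-1}\in\mathcal H_k\oplus\mathcal H_k .
\]
Given $n$ configurations, form the Gaussian kernel of their vectors $\Phi_L$.
Let $\hat\mu_{1:\ell},\hat\mu_{\ell+1:n}$ and $\hat\Sigma_{1:\ell},\hat\Sigma_{\ell+1:n}$ be the empirical means and covariances of the resulting features before and after $\ell$.
For fixed $\gamma>0$, the statistic used in \cite{KFH17}, following \cite{HMB09}, is
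\[
{\rm KFDR}_\ell=\frac{\ell(n-\ell)}n\Bigl\|\Bigl(\frac\ell n\hat\Sigma_{1:\ell}+\frac{n-\ell}n\hat\Sigma_{\ell+1:n}+\gamma I\Bigr)^{-1/2}(\hat\mu_{\ell+1:n}-\hat\mu_{1:\ell})\Bigr\| .
\]

\begin{cor}
For an ergodic Gibbs state $P$, the vector $\Phi_L$ converges in probability to a vector $\Phi(P)$, which determines $\rho$, $p$, $z$ and $f$.
Suppose that the first $\ell_*$ of $n$ configurations come from $P$ and the rest from an ergodic Gibbs state $P'$, of any interaction, where $1\le\ell_*<n$.
If the two states differ in one of these four quantities, then $\ell_*$ maximizes ${\rm KFDR}_\ell$ uniquely with probability tending to one as $L\to\infty$.
\end{cor}

\begin{proof}
Proposition \ref{prop:hst} and the tightness shown in the proof of Theorem \ref{thm:limit} give $L^{-d}D_{q,L}\to\nu_q$ weakly, in probability.
Hence $\Phi_L$ converges in norm to $(\int w(x)k(\cdot,x)\,d\nu_q(x))_q$.
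The Gaussian embedding is injective on finite measures \cite{SFL11} and $w>0$, so Theorem \ref{thm:limit} gives the first assertion.

The statistic is a continuous function of the Gram matrix.
In the limit there are only two features, at a distance $\delta>0$.
Its value at $\ell_*$ is then $\ell_*(n-\ell_*)\delta/(n\sqrt\gamma)$.
It is at most $\ell(n-\ell_*)\delta/(n\sqrt\gamma)$ for $\ell<\ell_*$, and at most $\ell_*(n-\ell)\delta/(n\sqrt\gamma)$ for $\ell>\ell_*$.
\end{proof}

\section{Conclusion and Discussions}

We have shown that two persistence diagrams of an equilibrium configuration contain its density, pressure, chemical potential and free energy.
The formulas are the same for all interactions in our class and for all their phases.
They rest on the contact theorem, which says that a large cavity feels the surrounding material only through its pressure.

The results have clear limits.
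They concern equilibrium, so they do not cover glasses or athermal granular packings, and they do not prove that any given model has a phase transition.
The hard core and the finite range are used throughout.
Moreover, the estimators rely on rare large cavities, and we give no rate of convergence.
Theorem \ref{thm:sample} should be read as a statement about the information in a diagram rather than as a practical algorithm.

One direction for further work is to quantify Proposition \ref{prop:work} and to use the curvature corrections at moderate radii.
Another is to treat mixtures and Coulomb forces, which are needed for ${\rm SiO}_2$.
Finally, the formulas suggest weights which emphasize late deaths, in addition to the weights based on persistence in \cite{KFH17}.

\appendix

\section{Lemmata on partition functions}\label{app:lemmata}

\begin{proof}[Proof of Lemma \ref{lem:bulk}]
For $A'\subset A$ and $\eta$ disjoint from $A$, integrating first over the particles in $A\setminus A'$ gives
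$Z_{A'}(\eta)\le Z_A(\eta)\le e^{\lambda_*|A\setminus A'|}Z_{A'}(\eta)$.
Let $\ell>2r_*$.
Take the cubes of a grid of side $\ell$ which lie in $A$, remove from each a boundary layer of width $r_*$, and let $A'$ be their union.
The reduced cubes interact neither with each other nor with $\eta$.
With $p_\ell=\ell^{-d}\log Z_{\Lambda_{\ell-2r_*}}(\emptyset)\in[0,\lambda_*]$, we obtain the stated inequality with $p_\ell$ in place of $p$.
Applying it to $A=\Lambda_L$ shows that $p$ exists and that $|p-p_\ell|\le C/\ell$.
For $\ell\le2r_*$ the inequality is trivial.
Finally, placing at most one particle in each of $cL^d$ unit cubes at mutual distance at least $r_*$ gives $Z_{\Lambda_L}(\emptyset)\ge(1+z)^{cL^d}$, so $p>0$.
\end{proof}

\begin{lem}\label{lem:thin}
Let $\eta$ be admissible and disjoint from $A$, and suppose that $|A\cap B(y,r_*)|\le\ee$ for all $y$.
Then $\bigl|\log Z_A(\eta)-\int_A\lambda(y,\eta)\,dy\bigr|\le\lambda_*^2\ee|A|$.
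\end{lem}

\begin{proof}
Multiply the activity in $A$ by $a\in[0,1]$, and let $Z(a)$ and $\E_a$ be the resulting partition function and expectation.
Then $(\log Z)'(a)=\int_A\E_a\lambda(y,\eta\cup\omega)\,dy$.
We have $\lambda(y,\eta\cup\omega)=\lambda(y,\eta)$ unless $\omega$ meets $B(y,r_*)$, which has probability at most $\lambda_*\ee$ by \eqref{eq:gnz}.
Integrate over $a$.
\end{proof}

\begin{lem}\label{lem:spheres}
Let $R\ge1$, $|x|\ge1$, $1\le r\le r_*$ and $0<a\le1$.
The set of $y\in\partial B_R$ with $\bigl||y-x|-r\bigr|\le a$ has area at most $C\sqrt a$.
\end{lem}

\begin{proof}
The set is empty unless $|R-|x||\le r_*+1$, and then $|x|$ and $R$ are comparable.
If $\alpha$ is the angle between $x$ and $y$, then $|y-x|^2=(R-|x|)^2+2R|x|(1-\cos\alpha)$.
Thus $1-\cos\alpha$ lies in an interval of length $Ca/R^2$ inside $[0,C/R^2]$.
Hence $\alpha$ lies in an interval of length $C\sqrt a/R$ on which $\sin\alpha\le C/R$.
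The area element is a constant times $R^{d-1}\sin^{d-2}\alpha\,d\alpha$.
\end{proof}

\begin{lem}\label{lem:radial}
For admissible $\eta$, large $R$ and $|a|\le1$,
\[
\int_\Sp\bigl|\lambda((R+a)\theta,\eta)-\lambda(R\theta,\eta)\bigr|\,d\theta\le C\sqrt{|a|}.
\]
\end{lem}

\begin{proof}
By (U2), the integrand is $O(|a|)$ unless $R\theta$ is within $|a|$ of a sphere of some radius $r_j$ around a particle.
Only $O(R^{d-1})$ particles are relevant.
By Lemma \ref{lem:spheres}, each excludes a set of directions of measure $O(\sqrt{|a|}R^{1-d})$.
\end{proof}

\section{Proof of Proposition \ref{prop:convex}}\label{app:convex}

Here the constants may depend on $h$, $s$ and $\delta$.

\paragraph{The deformation.}
Let $\chi$ be a smooth function supported in $(1/2,2)$ and equal to $1$ on $[3/4,3/2]$.
Put
\[
u(x)=\delta\,\chi\Bigl(\frac{|x|}R\Bigr)h\Bigl(\frac x{|x|}\Bigr)\frac x{|x|},\qquad T_t(x)=x+tu(x),\qquad t\in\{-1,0,1\}.
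\]
The field $u$ is $\ee$-Lipschitz with $\ee=C/R$.
For large $R$, the map $T_t$ is a diffeomorphism, is the identity outside $B_{2R}$, and sends $K_s$ onto $K_{s+t\delta}$.
Let $J_t$ be its Jacobian, extended to finite sets as a product.
For a function $g$ of $t$, write $\nabla^2g=g_1+g_{-1}-2g_0$.

Condition on the configuration $\xi$ outside $B_{3R}$, and put $A=B_{3R}\setminus K_s$.
The conditional probability that $K_{s+t\delta}$ is empty is $Z_t/Z_{B_{3R}}(\xi)$, where
\[
Z_t=Z_{T_tA}(\xi)=\int_{\zeta\subset A}J_t(\zeta)\lambda(T_t\zeta,\xi)\,d\zeta .
\]
By the Cauchy--Schwarz inequality in $\xi$, it suffices to prove $Z_1Z_{-1}\ge Z_0^2e^{-o(R^{d-1})}$ uniformly in $\xi$.

\paragraph{Separating the sensitive pairs.}
Call a pair $x,y$ {\em sensitive} if $\bigl||x-y|-r_j\bigr|\le2r_*\ee$ for some $j$.
For any other pair, $|T_tx-T_ty|$ lies in the same component of $(0,\infty)\setminus\{r_1,\dots,r_m\}$ for all three values of $t$.

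Scan the points of $\zeta$ in the lexicographic order $\prec$, and keep a point unless it forms a sensitive pair with a point already kept.
This writes $\zeta$ uniquely as a disjoint union $\eta\cup\omega$, where $\eta$ has no sensitive pair and $\omega$ is contained in
\[
S(\eta)=\{y\in A:\text{the pair $x,y$ is sensitive for some }x\in\eta\text{ with }x\prec y\}.
\]
Conversely, every such pair $(\eta,\omega)$ arises from $\zeta=\eta\cup\omega$.
Therefore
\begin{equation}\label{eq:split}
Z_t=\int_{\eta\subset A\text{ without sensitive pairs}}w_t(\eta)\,Z_{T_tS(\eta)}(T_t\eta\cup\xi)\,d\eta,
\end{equation}
where $w_t(\eta)=J_t(\eta)\lambda(T_t\eta,\xi)$.
For each $t$, the integrand is positive exactly when $\eta\cup\xi$ is admissible.
Fix such an $\eta$; it has $O(R^d)$ points.
We show that the logarithm of the integrand has $\nabla^2=o(R^{d-1})$, uniformly in $\eta$ and $\xi$.
The Cauchy--Schwarz inequality in \eqref{eq:split} then completes the proof.

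\paragraph{The smooth part.}
Interaction terms which involve $\xi$ do not depend on $t$.
Each of the other $O(R^d)$ terms is, by (U2), one fixed $C^1$ function evaluated at the differences $x_i-x_1+t(u(x_i)-u(x_1))$.
These differences are bounded, and they are affine in $t$ with slope $O(\ee)$.
Uniform continuity of the gradient gives $\nabla^2=o(\ee)$ for each term.
Also $\nabla^2\log J_t(x)=O(\ee^2)$.
Hence $\nabla^2\log w_t(\eta)=o(\ee R^d)=o(R^{d-1})$.

\paragraph{The singular part.}
The set $S(\eta)$ consists of the parts in $A$ of $O(R^d)$ half-shells of thickness $O(\ee)$, and boundedly many of them meet any given unit ball.
By Lemma \ref{lem:thin},
\[
\log Z_{T_tS(\eta)}(T_t\eta\cup\xi)=a_t+O(\ee^2R^d),\qquad a_t=\int_{S(\eta)}J_t(y)\lambda(T_ty,T_t\eta\cup\xi)\,dy .
\]
It remains to prove $\nabla^2a_t=O(\ee^{3/2}R^d)$.
The integrand is bounded, and it is independent of $t$ outside $B_{5R/2}$.
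We restrict the integral to this ball, where $\xi$ plays no role.
We also discard the $O(R^{d-1})$ shells which meet $\partial K_s$ or $\partial B_{5R/2}$, at a cost $O(\ee R^{d-1})$.

The remaining half-shells are unions of radial segments
\[
\{x+\varrho\theta:|\varrho-r_j|\le2r_*\ee\},\qquad x\in\eta,\quad\theta\succ0 .
\]
Call such a segment {\em good} if its midpoint is at distance more than $8r_*\ee$ from all spheres of radii $r_1,\dots,r_m$ around the other points of $\eta$.
By Lemma \ref{lem:spheres}, for each $x$ the other segments have directions of measure $O(\sqrt\ee)$.
They contribute $O(\ee^{3/2}R^d)$ in total.
The good segments are pairwise disjoint, and we integrate over them in polar coordinates around $x$.

When $y$ runs over a good segment and $t$ varies, the only distance which can cross one of the radii is
\[
|T_ty-T_tx|=\varrho+t\kappa+O(\ee^2),\qquad\kappa=\theta\cdot\bigl(u(x+r_j\theta)-u(x)\bigr),\quad|\kappa|\le r_*\ee .
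\]
By (U2), the integrand multiplied by $\varrho^{d-1}$ equals $g_-+O(\ee)$ when this distance is less than $r_j$, and $g_++O(\ee)$ otherwise.
Here $g_\pm$ are bounded and do not depend on $\varrho$ or $t$; for $j=1$ we have $g_-=0$.
The integral over the segment is thus
\[
g_-(2r_*\ee-t\kappa)+g_+(2r_*\ee+t\kappa)+O(\ee^2).
\]
The main term is affine in $t$.
Integrating over $\theta$ and summing over $x$ and $j$ gives $\nabla^2a_t=O(\ee^{3/2}R^d)=o(R^{d-1})$.
\qed

\section{Proof of Lemma \ref{lem:large}}\label{app:clusters}

Translate the given cube so that it contains the origin.
Let $\mathcal C$ be a finite $R$-cluster which meets it, and let $T$ be a large constant.

\paragraph{Diameter greater than $TR$.}
The union of the closed $R/2$-balls centered in $\mathcal C$ is compact and connected.
By the classical Phragm\'en--Brouwer property of $\R^d$, the boundary $\Gamma$ of the unbounded component of its complement is connected.
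Every point of $\Gamma$ is at distance at least $R/2$ from $\eta$, and $\mathcal C\subset\conv\Gamma$.

Take a grid of closed cubes of diameter $R/4$.
The cubes which meet $\Gamma$ are empty.
They form a connected family of $n\ge4T$ cubes lying within distance $CnR$ of the origin, and there are at most $C^n$ such families.
By Lemma \ref{lem:bulk} with $\ell=\sqrt R$, a given family is empty with probability at most $e^{-cnR^d}$.
If $T$ is large enough, the sum over $n\ge4T$ is at most $e^{-2p|B_R|}$ for large $R$.

\paragraph{Diameter in $(\ee_0R,TR]$.}
Take a grid of closed cubes of diameter $aR$, where $a<1/2$, and let $F$ be the union of those which meet $\mathcal C$.
Put $R'=(1-a)R$.
A particle in $F+B_{R'}$ is within distance $R$ of $\mathcal C$ and so belongs to $F$.
Hence $E=(F+B_{R'})\setminus F$ is empty.

The set $F+B_{R'}$ contains two balls of radius $R'$ whose centers are more than $\ee_0R$ apart.
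Thus $|E|\ge|B_{R'}|+2c_1R^d-|F|$, where $c_1>0$ depends only on $d$ and $\ee_0$.
On the other hand, the Brunn--Minkowski inequality gives
\[
|E|\ge|B_{R'}|+d\,|F|^{1/d}|B_{R'}|^{1-1/d}.
\]
Use the first bound if $|F|\le c_1R^d$ and the second otherwise.
We obtain $|E|\ge|B_{R'}|+c_2R^d$ with $c_2>0$ independent of $a$.
For a small fixed $a$, it follows that $|E|\ge(1+c_3)|B_R|$ with $c_3>0$.

The set $R^{-1}E$ belongs to a finite family which does not depend on $R$, and each member has a boundary of measure zero.
By Lemma \ref{lem:bulk}, the probability that one of the corresponding sets $E$ is empty is at most $Ce^{-(1+c_3-o(1))p|B_R|}$.
Together with the first case, this proves the lemma.
\qed

\end{document}
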